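# When Does the Effective Number of Tests in SiZer Increase With the Threshold?

Claude

*Autonomous unpublished manuscript*

SiZer obtains its critical values by treating a maximum of correlated Gaussian statistics as a maximum of fewer independent ones. The number that fits depends on the threshold at which it is fitted, and this article studies the direction of that dependence. For one-sided maxima of a standardized Gaussian vector, the fitted number is nondecreasing for every subvector if and only if no correlation is negative. Under the same sign condition, and in every dimension, independence minimizes the variance and all quantile spacings of the maximum. The SiZer field has negative correlations. In the Gaussian model and asymptotic regime of Hannig and Marron, its one-sided fitted number is not monotone on the whole line once the map is wide enough. Nevertheless, for wide enough maps, both the one-sided and the two-sided numbers increase strictly above any fixed quantile.

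KEY WORDS: Cluster index; Dispersive order; Gaussian copula; Multiple testing; SiZer.

## 1. INTRODUCTION

A SiZer map displays tests for the slope of a smoothed curve, one for each location and bandwidth. A pixel is blue when its statistic exceeds a threshold, and red when the statistic falls below the negative of that threshold. (See Chaudhuri and Marron 1999 for the method.) Choosing the threshold requires the distribution of the largest of many strongly dependent statistics.

Hannig and Marron (2006) approximated this distribution by a power of the standard normal distribution function $\Phi$. The exponent, an effective number of independent tests, came from the extreme value theory of Hsing, Hüsler, and Reiss (1996). (See Liu, Hannig, and Marron 2025 for an extension to images.)

When they checked the approximation by simulation, in their section 2.4, the exponent proved hard to pin down. Matching the .5 and .75 quantiles with a free scale parameter gave scale 1.08 and exponent 247.3. With the scale held at 1 the exponent was 552, and it became 689 when the .8 and .95 quantiles were used instead. They treated this as an instability of the fit.

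We ask whether the movement has a forced direction. If $M$ is the maximum of the statistics, then the exponent that is exactly right at the threshold $x$ is

$$N(x)=\frac{\log P[M\le x]}{\log \Phi(x)}. \tag{1}$$

Must $N$ increase with $x$? If it does, then an exponent fitted in the body of the distribution always gives too many false positives in the tail. A Gumbel limit theorem cannot settle the matter, because it says only that the ratio of the exponents at two fixed quantiles tends to 1.

For Gaussian statistics with nonnegative correlations, the answer is yes at every threshold and in every dimension (Theorem 1). The inequality behind this also gives a counterpart of Slepian's lemma for spread. Among all such vectors, the independent one has the least dispersed maximum (Theorem 2).

SiZer is more delicate, because estimated slopes at well-separated locations are negatively correlated. We bound the effect of negative correlations for any nonsingular correlation matrix and thresholds of at least 1 (Theorem 3). We then turn to Hannig and Marron's Gaussian model, with a fixed number of rows and sufficiently many columns. There $N$ is not monotone on the whole line, but it is strictly increasing on a half-line that contains the maximum with probability tending to 1 (Theorem 4).

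Section 2 states these results and relates them to earlier work. Section 3 draws the consequences for calibration, and Section 4 lists open problems. Proofs are in the Appendix.

## 2. MONOTONICITY OF THE FITTED POWER

Throughout, $T=(T_1,\ldots,T_n)$ is a mean-0, variance-1 Gaussian vector with correlation matrix $\Sigma=(\rho_{ij})$. Its joint distribution function is $F(\mathbf x)$, with partial derivatives $F_i$. We write $M=\max_i T_i$ and $H(x)=P[M\le x]$, and we take $N(x)=\infty$ where $H(x)=0$. With $\phi$ the standard normal density, let

$$L(x)=-\log\Phi(x),\qquad \lambda(x)=\frac{\phi(x)}{\Phi(x)},\qquad \psi(x)=\frac{L(x)}{\lambda(x)}.$$

The positive and negative parts of a number $a$ are $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

### 2.1 An Identity for the Slope

Suppose that $\Sigma$ is nonsingular, and define

$$\Gamma(\mathbf x)=F(\mathbf x)\log\frac1{F(\mathbf x)}-\sum_{i=1}^n\psi(x_i)F_i(\mathbf x). \tag{2}$$

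Differentiating (1) gives

$$N'(x)=\frac{\lambda(x)}{H(x)L(x)^2}\,\Gamma(x,\ldots,x). \tag{3}$$

So the question concerns the sign of $\Gamma$. Let

$$D_i(\mathbf z)=E[T_i\mid T_i\le z_i]-E[T_i\mid T\le\mathbf z].$$

This measures how far the other constraints push $T_i$ down once its own constraint is in force. Let $X_t$ be a Brownian motion in $\mathbb R^n$, started at 0, with covariance $t\Sigma$. Put $\mathbf z_t=(\mathbf x-X_t)/\sqrt{1-t}$. All four theorems rest on the identity

$$\Gamma(\mathbf x)=\frac12\int_0^1E\Big[\sum_{i=1}^nF_i(\mathbf z_t)D_i(\mathbf z_t)\Big]\frac{dt}{1-t}. \tag{4}$$

Its derivation starts from the Brownian representation of entropy (Föllmer 1985; Lehec 2013). The idea of comparing a conditional probability martingale with its one-dimensional version appears in Eldan's (2015) work on noise stability. Here the comparison is made separately for each face of the orthant. The one-dimensional terms then integrate exactly to the sum in (2).

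### 2.2 Nonnegative Correlations

Write $C(u_1,\ldots,u_n)=P[\Phi(T_i)\le u_i\text{ for all }i]$ for the copula of $T$.

**Theorem 1.** The following statements are equivalent:

(a) $\rho_{ij}\ge0$ for all $i$ and $j$.

(b) For every $\mathbf u\in(0,1]^n$, the function $a\mapsto C(u_1^a,\ldots,u_n^a)^{1/a}$ is nondecreasing on $(0,\infty)$.

(c) For every subvector of $T$, the function $N$ is nondecreasing on $\mathbb R$.

If they hold and $\Sigma$ is nonsingular and not the identity, then $N$ is strictly increasing.

Two earlier results are close. First, $H'/\phi$ is nondecreasing for every correlation matrix (Ylvisaker 1965; Chernozhukov, Chetverikov, and Kato 2015). It follows that the Bonferroni count $(1-H)/(1-\Phi)$ is nondecreasing. This does not determine the direction of $N$. For instance, under independence the Bonferroni count rises from 1 to $n$ while $N$ stays constant.

Second, Neeman (2014) proved that parallel half-spaces maximize the joint probability of sets of given Gaussian measures, for vectors in $\mathbb R^m$ with joint covariance $\Sigma\otimes I_m$ and $\rho_{ij}\ge0$. Taking the sets to be orthants gives $C(u_1^m,\ldots,u_n^m)\ge C(\mathbf u)^m$ for integers $m$. Thus (b) is implicit in his theorem for pairs of exponents with an integer ratio. Theorem 1 compares arbitrarily close exponents, and the resulting differential inequality is what Section 2.3 needs.

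The increase can be very large. If $T_i=(Z_i-Z_0)/\sqrt2$ with independent standard normal $Z_0,\ldots,Z_n$, then $H(0)=1/(n+1)$. Hence $N(0)=\log_2(n+1)$, whereas $N(x)\to n$ as $x\to\infty$.

Theorem 1 covers any collection of standardized smooths with nonnegative weights and independent Gaussian errors, for any fixed design and bandwidths. It also covers each column of the Gaussian SiZer field. Statement (b) allows the threshold to differ from pixel to pixel, as it does in a row-wise adjustment.

### 2.3 The Spread of the Maximum

Let $M_0$ be the maximum of $n$ independent standard normal variables. Under nonnegative correlation, Slepian's (1962) lemma places each quantile of $M$ at or below the corresponding quantile of $M_0$. The next theorem compares the distances between quantiles.

**Theorem 2.** Let $Y_1,\ldots,Y_n$ be jointly Gaussian, with arbitrary means, variances at least 1, and nonnegative covariances. There is a nondecreasing function $\Lambda$, with Lipschitz constant at most 1, such that $\Lambda(\max_iY_i)$ has the distribution of $M_0$. Consequently, if $Q$ is the quantile function of $\max_iY_i$, then

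$$Q(p')-Q(p)\ge\Phi^{-1}(p'^{\,1/n})-\Phi^{-1}(p^{1/n}),\qquad 0<p<p'<1. \tag{5}$$

Moreover,

$$\operatorname{var}(\max_iY_i)\ge\operatorname{var}(M_0), \tag{6}$$

and for every $\delta>0$,

$$\sup_yP[y\le\max_iY_i\le y+\delta]\le\sup_yP[y\le M_0\le y+\delta]. \tag{7}$$

Earlier bounds allow arbitrary correlations but are not exact. Nazarov's inequality bounds the left side of (7) by $\delta(\sqrt{2\log n}+2)$ (Nazarov 2003; Chernozhukov, Chetverikov, and Kato 2017). It implies a lower bound of order $1/\log n$ for the variance. Under the sign condition, (5)–(7) are attained for every $n$.

There is also a consequence for negative correlations. Suppose that $\rho_{ij}\ge-\varepsilon$ for all $i,j$, where $\varepsilon\ge0$. Let $Z$ be an independent standard normal variable, and apply (6) to $Y_i=(T_i+\sqrt\varepsilon Z)/\sqrt{1+\varepsilon}$. This gives

$$\operatorname{var}(M)\ge(1+\varepsilon)\operatorname{var}(M_0)-\varepsilon. \tag{8}$$

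Equality holds when all off-diagonal correlations equal $-\varepsilon$. In particular, the regular simplex minimizes $\operatorname{var}(M)$ among matrices with entries at least $-1/(n-1)$. (See Mulgund 2026 for the extremality of the simplex in the stochastic order, which concerns the size of $M$ rather than its spread.)

### 2.4 Negative Correlations and the SiZer Map

By Theorem 1, negative correlations can make $\Gamma$ negative. The following bound limits how negative it can be.

**Theorem 3.** For every nonsingular correlation matrix and every $x\ge1$,

$$\Gamma(x,\ldots,x)\ge-(x+3)^2\phi(x)^2\sum_{i<j}\rho_{ij}^-. \tag{9}$$

The right side resembles the error term of a normal comparison inequality (Berman 1964; Li and Shao 2002). However, positive correlations do not enter it, no matter how strong they are. This is important for SiZer, where adjacent pixels are almost perfectly correlated.

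We use the model of Hannig and Marron (2006, thm. 2). Fix $\gamma>0$, $0<d<1$, and a number of rows $r\ge1$. The map has $g$ columns, and its $n=rg$ statistics have correlations

$$\operatorname{corr}(T_{i,k},T_{i+j,l})=\left(\frac{2d^{k+l}}{d^{2k}+d^{2l}}\right)^{3/2}f\!\left(\frac{j\gamma}{\sqrt{(d^{2k}+d^{2l})\log g}}\right), \tag{10}$$

where $f(s)=(1-s^2)e^{-s^2/2}$. The case $r=1$ is the row-wise problem, and $r>1$ is the global problem. The function $N$ concerns blue pixels only. Its analog for both colors is

$$N^*(x)=\frac{\log P[\max_{i,k}|T_{i,k}|\le x]}{\log\{2\Phi(x)-1\}},\qquad x>0.$$

**Theorem 4.** In the model (10), define $x_g$ by $g\{1-\Phi(x_g)\}=\sqrt{\log g}$. There is a $g_0$, depending only on $\gamma$, $d$, and $r$, such that for all $g\ge g_0$:

(a) $N$ and $N^*$ are strictly increasing on $[x_g,\infty)$.

(b) $N$ is not monotone on $\mathbb R$.

The half-line in (a) eventually contains any fixed quantile of either maximum. Indeed, theorem 1 of Hannig and Marron (2006) shows that when $g\{1-\Phi(x)\}\to\tau\in(0,\infty)$, the probability that the first row stays below $x$ tends to $e^{-\vartheta\tau}$, with a constant $\vartheta>0$. Therefore $H(x_g)\to0$.

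Part (a) comes from comparing the positive and negative contributions to (4). Pairs of adjacent pixels contribute at least $g\exp\{-x^2/2+o(x^2)\}$. All of the negative correlations together cost at most $g\exp\{-x^2+o(x^2)\}$.

Theorem 1 has no two-sided analog valid at all thresholds. For a pair with correlation $0<\rho<1$, the two-sided probability is asymptotic to $\{2\Phi(x)-1\}^2/\sqrt{1-\rho^2}$ as $x\downarrow0$. So $N^*(x)$ tends to 2 from below as $x\downarrow0$, and it cannot be nondecreasing.

## 3. ANALYSIS OF QUANTILE MATCHING

The theorems determine the direction of the error made by fitting a Gaussian power.

**Corollary 1.** Suppose that $N$ is finite and strictly increasing on an interval $I\subset(0,\infty)$.

(a) If $x_0\in I$, then $H(x)>\Phi(x)^{N(x_0)}$ for $x<x_0$ in $I$, and $H(x)<\Phi(x)^{N(x_0)}$ for $x>x_0$ in $I$.

(b) If $\Phi(x/\sigma)^a$, with $a,\sigma>0$, agrees with $H$ at two points $x_1<x_2$ of $I$, then $\sigma>1$ and $a<N(x_1)$.

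By (a), a population quantile–quantile plot against the fitted power crosses the diagonal exactly once in $I$. An exponent fitted at the median gives a liberal test at higher quantiles in $I$. An exponent fitted beyond the intended critical value gives a conservative one. So a single exponent meant to serve several significance levels should be fitted at the smallest of them.

By (b), a fitted scale above 1 is no evidence that the statistics were standardized incorrectly. It occurs even though every variance is exactly 1, and it brings a smaller exponent with it.

The values reported by Hannig and Marron show all three patterns: $1.08>1$, $247.3<552$, and $552<689$. This agreement is only illustrative. Their maps had 400 columns and estimated variances, whereas Theorem 4 concerns the Gaussian model and gives no numerical value for $g_0$.

## 4. FUTURE WORK

The results leave several questions open:

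1. Where does $N$ turn for SiZer? An answer that is explicit, and that allows the number of rows to grow, would cover maps of practical size.
2. Does the regular simplex minimize $\operatorname{var}(M)$ over all correlation matrices? Inequality (8) proves this only when the entries are at least $-1/(n-1)$.
3. Under nonnegative correlation, is $H$ always a mixture of powers of $\Phi$? This would strengthen Theorem 1(c).

## APPENDIX: PROOFS

Singular matrices are handled through $\Sigma_\varepsilon=(1-\varepsilon)\Sigma+\varepsilon I$. Because $F$ has continuous marginals, it is continuous, and the corresponding distribution functions converge to $F$ pointwise as $\varepsilon\downarrow0$.

### A.1 Derivation of (4)

We first set up notation that is used in all of the proofs. Fix $i$. The residuals $W_j=T_j-\rho_{ij}T_i$, $j\ne i$, are independent of $T_i$. For $\mathbf z\in\mathbb R^n$ and $s\ge0$, let

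$$b(s)=P[W_j\le z_j-\rho_{ij}z_i+\rho_{ij}s\text{ for all }j\ne i]. \tag{A.1}$$

This is the probability that the other constraints hold, given $T_i=z_i-s$. Let $\pi_z$ be the distribution on $[0,\infty)$ with density $\phi(z-s)/\Phi(z)$. For a bounded positive function $h$, put

$$m(h)=\frac{\int s\,h(s)\,d\pi_{z_i}(s)}{\int h(s)\,d\pi_{z_i}(s)}.$$

Conditioning on $T_i$ gives

$$F_i(\mathbf z)=\phi(z_i)b(0),\qquad F(\mathbf z)=\Phi(z_i)\int b\,d\pi_{z_i},\qquad D_i(\mathbf z)=m(b)-m(1). \tag{A.2}$$

Now let $\eta(v)=v\log(1/v)$. The process $V_t=F(\mathbf z_t)$ is the conditional probability of $\{X_1\le\mathbf x\}$ at time $t$. It is a continuous martingale with values in $(0,1)$ for $t<1$, and it converges to 0 or 1 as $t\uparrow1$. Because $\eta''(v)=-1/v$, Itô's formula gives

$$\eta(F(\mathbf x))=\frac12\int_0^1E\left[\frac{\nabla F^{\top}\Sigma\nabla F}{F}(\mathbf z_t)\right]\frac{dt}{1-t}. \tag{A.3}$$

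To justify this, stop at time $1-1/k$ or when $V_t$ first falls to $1/k$, and let $k\to\infty$. Bounded convergence applies to $\eta(V_t)$, and monotone convergence applies to the integral.

Differentiate

$$F(\mathbf z+\Sigma\mathbf h)=E[\exp(-\mathbf h^{\top}T-\mathbf h^{\top}\Sigma\mathbf h/2);\,T\le\mathbf z]$$

at $\mathbf h=0$. This yields the truncated mean formula $(\Sigma\nabla F)_i=-E[T_i;\,T\le\mathbf z]$ of Tallis (1961). Because $E[T_i\mid T_i\le z_i]=-\lambda(z_i)$, we obtain

$$\frac{\nabla F^{\top}\Sigma\nabla F}{F}(\mathbf z)=\sum_iF_i(\mathbf z)\lambda(z_i)+\sum_iF_i(\mathbf z)D_i(\mathbf z). \tag{A.4}$$

At $\mathbf z=\mathbf z_t$, the quantity $b(0)$ depends on $X_t$ only through the residuals $X_{t,j}-\rho_{ij}X_{t,i}$. It is therefore independent of $z_{t,i}$. It is also the conditional probability, at time $t$, that $X_{1,j}-\rho_{ij}X_{1,i}\le x_j-\rho_{ij}x_i$ for all $j\ne i$. So its mean is $F_i(\mathbf x)/\phi(x_i)$, and

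$$E[F_i(\mathbf z_t)\lambda(z_{t,i})]=\frac{F_i(\mathbf x)}{\phi(x_i)}\,E[\phi(z_{t,i})\lambda(z_{t,i})].$$

The case $n=1$ of (A.3) reads

$$\eta(\Phi(x_i))=\frac12\int_0^1E[\phi(z_{t,i})\lambda(z_{t,i})]\frac{dt}{1-t}.$$

Since $\eta(\Phi)/\phi=\psi$, the first sum in (A.4) contributes exactly $\sum_i\psi(x_i)F_i(\mathbf x)$ to (A.3). The second sum is a difference of two integrable functions, and (4) follows.

### A.2 Proof of Theorem 1

Assume (a), and first let $\Sigma$ be nonsingular. By (A.1), $b$ is nondecreasing, so its covariance with $s$ under $\pi_{z_i}$ is nonnegative. Hence $m(b)\ge m(1)$, and (A.2) and (4) give

$$\Gamma(\mathbf x)\ge0\quad\text{for all }\mathbf x. \tag{A.5}$$

If $\rho_{ij}>0$ for some $j\ne i$, then $b$ is strictly increasing and $D_i>0$ everywhere. In that case $\Gamma>0$, and (3) proves the last assertion of the theorem.

For $\mathbf u\in(0,1)^n$, put $x_i(a)=\Phi^{-1}(u_i^a)$ and $S(a)=-\log F(\mathbf x(a))$. Then $x_i'(a)=-\psi(x_i(a))/a$. By (A.5),

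$$aS'(a)=\frac{\sum_i\psi(x_i)F_i}{F}\le S(a).$$

Thus $S(a)/a$ is nonincreasing, which is (b). Singular matrices and coordinates $u_i=1$ follow by taking limits.

To obtain (c) from (b), take $u_i=e^{-1}$ on the subvector and $u_i=1$ elsewhere. Then $C(u_1^a,\ldots,u_n^a)^{1/a}=e^{-N(x)}$ for $a=L(x)$, and $L$ is decreasing.

Finally, suppose that $\rho_{ij}<0$, and consider the pair $(T_i,T_j)$. Here $H(0)=1/4+\arcsin(\rho_{ij})/(2\pi)<1/4$, so $N(0)>2$. The Bonferroni bound $H\ge2\Phi-1$ gives $\limsup_{x\to\infty}N(x)\le2$. Hence (c) fails.

### A.3 Proof of Theorem 2 and Corollary 1

Define $\omega$ on $[0,\infty)$ by $\omega(L(x))=\lambda(x)$ and $\omega(0)=0$. It is continuous. Because $L'=-\lambda$ and $\lambda'=-\lambda(x+\lambda)$, we have $\omega'(L(x))=x+\lambda(x)>0$. The derivative of $x+\lambda(x)$ is $\operatorname{var}(T_1\mid T_1\le x)>0$, and $L$ is decreasing. Therefore $\omega$ is increasing and concave.

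Let $\Sigma$ be the correlation matrix of $Y$, and suppose first that it is nonsingular. At any point $\mathbf x$, put $\theta_i=F_i/\{F\lambda(x_i)\}$ and $S=-\log F$. Since $b$ is nondecreasing, (A.2) shows that $0\le\theta_i\le1$. Inequality (A.5) says that $\sum_i\theta_iL(x_i)\le S$. Using concavity twice, and then monotonicity,

$$\sum_i\frac{F_i}{F}=\sum_i\theta_i\,\omega(L(x_i))\le\sum_i\omega(\theta_iL(x_i))\le n\,\omega(S/n). \tag{A.6}$$

Let $G$ be the distribution function of $\max_iY_i$. Then $G(y)=F(\mathbf x)$, where $x_i=(y-EY_i)/\operatorname{sd}(Y_i)$. The standard deviations are at least 1, so $0\le G'\le\sum_iF_i$.

Define $\Lambda(y)=\Phi^{-1}(G(y)^{1/n})$. Then $L(\Lambda)=S/n$, and differentiation gives

$$n\,\omega(S/n)\,\Lambda'=G'/G.$$

By (A.6), $0\le\Lambda'\le1$. The Lipschitz bound passes to singular matrices, because Slepian's lemma gives $0<G(y)<1$ for every $y$.

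As $G$ is continuous, $\Lambda(\max_iY_i)$ has distribution function $\Phi^n$. The three consequences follow:

- Inequality (5) holds because $\Lambda(Q(p))=\Phi^{-1}(p^{1/n})$.
- Inequality (6) holds because a variance is half the mean squared difference of two independent copies.
- Inequality (7) holds because $\Lambda$ maps $[y,y+\delta]$ into $[\Lambda(y),\Lambda(y)+\delta]$.

Part (a) of Corollary 1 is immediate from $H=\Phi^N$. For (b), the matching equations give

$$\frac{L(x_1/\sigma)}{L(x_2/\sigma)}=\frac{N(x_1)L(x_1)}{N(x_2)L(x_2)}<\frac{L(x_1)}{L(x_2)}.$$

The logarithm of the left side is $\int_{x_1}^{x_2}\{\sigma\psi(y/\sigma)\}^{-1}dy$. By concavity of $\omega$, the function $1/\psi=\omega(L)/L$ is nondecreasing. So the integral decreases in $\sigma$, which forces $\sigma>1$. Then $a=N(x_1)L(x_1)/L(x_1/\sigma)<N(x_1)$.

### A.4 Proof of Theorem 3

Take $\mathbf x=(x,\ldots,x)$. We prove that for every $i$ and $0<t<1$,

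$$\frac{E[(F_iD_i)^-(\mathbf z_t)]}{1-t}\le(x+3)^2\phi(x)^2\sum_{j\ne i}\rho_{ij}^-. \tag{A.7}$$

Substitution into (4) then gives (9).

*A bound that is linear in the negative slope of $b$.* The function $b$ is smooth, positive, and log-concave (Prékopa 1973), so it is unimodal. Let $b^*=\sup b$ and $\tilde b(s)=\sup_{s'\ge s}b(s')$. Unimodality shows that $b/\tilde b$ is nondecreasing and that

$$b^*-\tilde b(s)=\int_0^s(b')^-(y)\,dy.$$

The first fact gives $m(b)\ge m(\tilde b)$. Because $\tilde b\le b^*$, we also have $m(\tilde b)\ge\int s\tilde b\,d\pi_{z_i}/b^*$. Together with $b(0)\le b^*$, these yield

$$b(0)D_i^-\le\int s\{b^*-\tilde b(s)\}\,d\pi_{z_i}(s)=\int_0^\infty A(z_i,y)\,(b')^-(y)\,dy, \tag{A.8}$$

where $A(z,y)=\int_y^\infty s\,d\pi_z(s)$.

Let $p_j$ be the $N(0,1-\rho_{ij}^2)$ density. A partial derivative of a joint distribution function lies between 0 and the corresponding marginal density. Hence, by (A.1),

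$$(b')^-(y)\le\sum_{j\ne i}\rho_{ij}^-\,p_j(z_j-\rho_{ij}z_i+\rho_{ij}y). \tag{A.9}$$

*Taking expectations.* Fix $j$ with $\rho=\rho_{ij}<0$. Let $q(v)=p_j(x-\rho v)$, which is the $N(\rho v,1-\rho^2)$ density at $x$. Gaussian convolution gives

$$E\,p_j(z_{t,j}-\rho z_{t,i}+\rho y)=\sqrt{1-t}\;q(x-y\sqrt{1-t}).$$

The variable inside this expectation is independent of $z_{t,i}$.

Next, $\phi(z_{t,i})/\sqrt{1-t}$ is the conditional density of $X_{1,i}$ at $x$. So for $h\ge0$,

$$E[\phi(z_{t,i})h(z_{t,i})]=\sqrt{1-t}\;\phi(x)\,Eh(\zeta),\qquad\zeta\sim N(x\sqrt{1-t},\,t).$$

By (A.2), (A.8), and (A.9), inequality (A.7) will follow from

$$\int_0^\infty q(x-y\sqrt{1-t})\,EA(\zeta,y)\,dy\le(x+3)^2\phi(x). \tag{A.10}$$

We use one elementary fact. For $x\ge1$, a normal density with mean at most 0 and variance at most 1 is at most $\phi(x)$ at the point $x$. This holds because $u\phi(ux)$ decreases for $u\ge1$.

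*The range $y\le x/\sqrt{1-t}$.* Here the argument of $q$ is nonnegative, so $q\le\phi(x)$. Also,

$$\int_0^\infty A(z,y)\,dy=\int s^2\,d\pi_z(s)=1+z^2+z\lambda(z)\le z^2+\tfrac32,$$

and $E\zeta^2\le x^2$. This range contributes at most $(x^2+3/2)\phi(x)$.

*The range $y>x/\sqrt{1-t}$.* If $z<0$, then $\pi_z$ is stochastically smaller than $\pi_0$, so $A(z,y)\le2\phi(y)$. If $z\ge0$, then the density of $\pi_z$ is at most $2\phi(s-z)$. Therefore

$$EA(\zeta,y)\le2\phi(y)+2E[R;\,R>y],\qquad R\sim N(x\sqrt{1-t},\,1+t).$$

Let $p_R$ be the density of $R$. We have $y\ge ER$, and $1-\Phi(u)\le\sqrt{\pi/2}\,\phi(u)$ for $u\ge0$. It follows that

$$E[R;\,R>y]=(ER)\,P[R>y]+(1+t)p_R(y)\le(2x+2)p_R(y).$$

Integrate $q(x-y\sqrt{1-t})$ over the whole line against $\phi(y)$ and against $p_R(y)$. The results are the densities at $x$ of $N(\rho x,1-\rho^2t)$ and $N(\rho tx,1-\rho^2t^2)$. Both are at most $\phi(x)$. So this range contributes at most $(4x+6)\phi(x)$.

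Since $x^2+4x+15/2\le(x+3)^2$, this proves (A.10).

### A.5 Proof of Theorem 4

We treat the vector $T$ and the doubled vector $(T,-T)$ together, labeling the coordinates by a single index. In either case $n\le2rg$. Replace the correlation matrix by $\Sigma_\varepsilon$, with $0<\varepsilon\le1/g$.

Below, $g$ is large, and $c$ and $K$ are positive constants that depend only on $\gamma$, $d$, and $r$ and may change from line to line. We consider $x\ge x_g$. Because $x_g\sim\sqrt{2\log g}$,

$$\log g\le x^2,\qquad n\{1-\Phi(x)\}\le2rx. \tag{A.11}$$

The $o$ notation refers to $g\to\infty$, uniformly in $x\ge x_g$, in $\varepsilon$, and in the indices and times considered.

*Properties of the correlations.* Since $|f(s)|\le Ke^{-s^2/4}$, formula (10) gives, for each $i$,

$$\sum_k|\rho_{ik}|\le Kx,\qquad\#\{k:|\rho_{ik}|>x^{-2}\}\le Kx\sqrt{\log x}. \tag{A.12}$$

By (A.7), the negative parts of the terms in (4) therefore total at most

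$$Kgx^3\phi(x)^2. \tag{A.13}$$

Now let $i$ be one of the first $g-1$ pixels in the first row of $T$, and let $j$ be its right neighbor. Write $\rho=\rho_{ij}$. Because $1-f(s)\sim3s^2/2$ as $s\to0$, the quantity $1-\rho$ is of exact order $1/\log g$. Moreover,

$$\rho_{ik}\le\rho\quad\text{and}\quad\rho_{jk}\le\rho\qquad\text{for all }k\ne i,j. \tag{A.14}$$

Within the row, this holds because $f$ decreases on $[0,1]$ and is negative afterward. For the negated copy of the row, it holds because $-f\le2e^{-3/2}$. For the other rows, $|f|\le1$ and the first factor in (10) is bounded away from 1.

Put $\sigma=\sqrt{1-\rho^2}$ and $\beta=(1-\rho)/\sigma$. Both tend to 0, and both are at least $c/x$.

*A set on which the integrand is positive.* Let

$$\mathcal G_i=\{\mathbf z:\ 0\le z_i\le1,\ \ |z_j-\rho z_i|\le\sigma,\ \ z_k\ge x^2\text{ for all }k\ne i,j\}.$$

We claim that

$$F_iD_i\ge c\sigma\quad\text{on }\mathcal G_i. \tag{A.15}$$

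Fix $\mathbf z\in\mathcal G_i$ and write $\pi=\pi_{z_i}$. Keeping only the $j$th constraint in (A.1) gives the increasing function

$$b_0(s)=\Phi\{(z_j-\rho z_i+\rho s)/\sigma\}.$$

It satisfies $b_0(0)\ge\Phi(-1)$. It is at most $\Phi(2)$ on $[0,\sigma]$ and at least $\Phi(3)$ on $[2,\infty)$. Because $\int b_0\,d\pi\le1$,

$$\begin{aligned}m(b_0)-m(1)&\ge\frac12\iint(s-s')\{b_0(s)-b_0(s')\}\,d\pi(s)\,d\pi(s')\\&\ge\{\Phi(3)-\Phi(2)\}\,\pi([0,\sigma])\,\pi([2,\infty))\ \ge\ c\sigma.\end{aligned}$$

To restore the other constraints, let $\kappa=n\{1-\Phi(x^2-1)\}$. We have $0\le b_0-b\le1$, and union bounds give

$$b_0(0)-b(0)\le\kappa,\qquad\int(b_0-b)\,d\pi\le2\kappa.$$

By the Cauchy–Schwarz inequality, $\int s(b_0-b)\,d\pi\le K\sqrt\kappa$. By (A.11), $\sqrt\kappa=o(1/x)$. Since $\int b_0\,d\pi\ge\Phi(-1)$, it follows that $|m(b)-m(b_0)|\le K\sqrt\kappa=o(\sigma)$. Now (A.2) gives (A.15).

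*The probability of this set.* Let $x^{-8}/2\le1-t\le x^{-8}$, and put $\tau=\sqrt{1-t}$. The variables

$$U=X_{t,i},\qquad U'=(X_{t,j}-\rho X_{t,i})/\sigma$$

are independent $N(0,t)$. The first two conditions for $\mathbf z_t\in\mathcal G_i$ are

$$x-\tau\le U\le x,\qquad|U'-\beta x|\le\tau. \tag{A.16}$$

Since $\beta\to0$, $t\to1$, and $|\log\tau|\le K\log x$, this event has probability $\exp\{-x^2/2+o(x^2)\}$.

For $k\ne i,j$, regress $X_{t,k}$ on $(U,U')$:

$$X_{t,k}=\rho_{ik}U+\nu_kU'+e_k,\qquad\nu_k=(\rho_{jk}-\rho\rho_{ik})/\sigma.$$

Here $|\nu_k|\le1$, because it is a correlation. The $e_k$ are jointly Gaussian and independent of $(U,U')$, with mean 0 and variances at most 1. On (A.16), the first two terms sum to at most $x\mu_k+2\tau$, where

$$\mu_k=\rho_{ik}+\beta\nu_k=\frac{\rho_{ik}+\rho_{jk}}{1+\rho}.$$

Since $(x^2+2)\tau\le2/x^2$, the condition $z_{t,k}\ge x^2$ then holds whenever

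$$|e_k|\le a_k:=x(1-\mu_k)-2/x^2.$$

By (A.14), $1-\mu_k\ge(1-\rho)/(1+\rho)=\beta^2$. Thus $a_k\ge c/x$ for every $k$. By (A.12), $a_k\ge x-3/x$ for all but $Kx\sqrt{\log x}$ indices.

Šidák's (1967) inequality states that a mean-0 Gaussian vector satisfies

$$P[|e_k|\le a_k\text{ for all }k]\ge\prod_kP[|e_k|\le a_k].$$

Using $1-\Phi(x-3/x)\le K\{1-\Phi(x)\}$ and (A.11), the product is at least

$$(c/x)^{Kx\sqrt{\log x}}\,e^{-Kx}=\exp\{o(x^2)\}.$$

Consequently,

$$P[\mathbf z_t\in\mathcal G_i]\ge\exp\{-x^2/2+o(x^2)\}. \tag{A.17}$$

*Completion of (a).* The measure $dt/(1-t)$ gives mass $\log2$ to the times just considered, and there are $g-1$ choices of $i$. Combining (4), (A.13), (A.15), and (A.17),

$$\Gamma(x,\ldots,x)\ge g\exp\{-x^2/2+o(x^2)\}-Kgx^3e^{-x^2}\ge e^{-x^2}.$$

This holds for all $x\ge x_g$ once $g$ is large, uniformly in $\varepsilon$. By (3), for $x_g\le x<y$,

$$N(y)-N(x)\ge\int_x^y\frac{\lambda(v)e^{-v^2}}{L(v)^2}\,dv>0.$$

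Let $\varepsilon\downarrow0$. The limiting probabilities $H(x)$ and $H(y)$ are positive by Šidák's inequality, so the bound persists. Thus $N$ is strictly increasing on $[x_g,\infty)$, both for $T$ and for $(T,-T)$.

The function $N^*$ equals the function $N$ of $(T,-T)$ divided by $\log(1-2p)/\log(1-p)$, where $p=1-\Phi(x)$. This ratio increases in $p$. Indeed, both logarithms vanish at $p=0$, and the ratio of their derivatives, $2(1-p)/(1-2p)$, is increasing. The divisor therefore decreases in $x$, and $N^*$ is strictly increasing too.

*Proof of (b).* Return to the unperturbed vector $T$. Let $\bar T$ be the average of its first row, and let $v_g=\operatorname{var}(\bar T)$. The lag-$j$ correlation in that row is $f(j\Delta)$, where $\Delta=\gamma/(d\sqrt{2\log g})$. Hence

$$g^2v_g=g\sum_{j\in\mathbb Z}f(j\Delta)-\sum_{j\in\mathbb Z}\min(|j|,g)f(j\Delta).$$

The function $f$ is the derivative of $se^{-s^2/2}$, so it has integral 0. The error bound for the trapezoidal rule then gives $|\sum_jf(j\Delta)|\le\Delta\int|f''|\to0$. The second sum is $O(\Delta^{-2})=O(\log g)$. Thus $gv_g\to0$.

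Since $M\ge\bar T$, we have $H(x)\le\Phi(x/\sqrt{v_g})$. For large $g$ this implies

$$\liminf_{x\to-\infty}N(x)\ge1/v_g>rg.$$

The Bonferroni inequality gives $\limsup_{x\to\infty}N(x)\le rg$. So $N$ is not nondecreasing on $\mathbb R$, and by (a) it is not nonincreasing either.
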